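# THE PRICE OF THE MOMENT CONSTRAINTS IN ESTIMATING THE SPECTRAL MEASURE OF AN EXTREME-VALUE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Consider two rank-based estimators of a bivariate spectral measure with respect to the $L_p$ norm: the empirical spectral measure, and the maximum empirical likelihood estimator (MELE), which reweights it so that the moment constraints hold. We show that if the spectral measure has an atom at an endpoint, the reweighting can cost a power of the sample size. Risk is the mean integrated squared error away from the endpoints, and the number $k$ of upper order statistics is a deterministic intermediate sequence. Among copula densities that approach a continuous tail limit in total variation at a power rate $\alpha$, we construct one for which, for every $p\in[1,\infty]$, the best risk of the MELE has order $n^{-2\alpha/(1+3\alpha)}$, whereas the empirical spectral measure attains $O(n^{-2\alpha/(1+2\alpha)})$. The responsible bias is shared by all bounded reweightings that satisfy the constraints. Over this class we find, for both estimators, the exact order of the worst-case risk and the sharp growth exponent of $k$ for asymptotic normality. The worst-case rates differ if and only if $p>1+1/\alpha$. A polynomial loss also occurs for the Cauchy distribution on the plane when $p>1$. An estimator that meets the constraints by placing mass at the endpoints attains the minimax rate for every $p$.

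**1. Introduction.** The tail dependence of a bivariate distribution in a max-domain of attraction is described by the spectral measure $\Phi$ of de Haan and Resnick (1977). This is a finite measure on $[0,\pi/2]$ that depends on the choice of a norm and obeys two moment constraints. The empirical spectral measure $\hat\Phi$ [Einmahl, de Haan and Piterbarg (2001)] generally violates them. For every $L_p$ norm, Einmahl and Segers (2009) restored the constraints by empirical likelihood, and they proved asymptotic normality of $\hat\Phi$ and of the resulting MELE $\tilde\Phi$, allowing atoms at $0$ and $\pi/2$.

In each of their simulations the MELE had the smaller mean integrated squared error (MISE) once the number $k$ of upper order statistics was optimized. Their Remark 4.3 leaves open whether it is asymptotically the more efficient estimator. Since the constraints are true and the correction is smooth, one would expect at worst a change in a constant.

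We show that the rate itself can deteriorate. An atom at $\pi/2$ contributes nothing to one of the two moments. The observations that represent it, however, have angles slightly below $\pi/2$, and they do contribute. The function $\hat\Phi([0,\theta])$ hardly notices this displacement when $\theta$ stays away from the endpoints. Reweighting must compensate for it, and so carries the error into the interior.

The paper makes three contributions. First, we construct a single distribution at which the MELE is polynomially slower than $\hat\Phi$ for every $p$, and we show that no bounded reweighting avoids the bias. For $p>1$, the ratio of the optimized risks also tends to infinity in two examples of Einmahl and Segers (2009), one of which is a model of their simulation study. Second, under a power bound on their total variation distance, we determine the worst-case risk of both estimators and the range of $k$ in which they are asymptotically normal. The range that their conditions guarantee under this bound has the best exponent for $p=1$ and for no other $p$. Third, we show that the constraints can be enforced without any loss of rate.

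All comparisons concern the risk on a compact subinterval of $(0,\pi/2)$, with deterministic $k$. We do not compare the two limiting variances in the range where both biases are negligible.

The closest earlier observation is in de Carvalho et al. (2013). They propose Euclidean likelihood weights, point to the numerical evidence that endpoint atoms are harmful, and note that reweighting cannot put mass at the endpoints. They do not derive a rate for this effect. The expansion of Lhaut and Segers (2023) excludes endpoint atoms. The concentration bounds of Clémençon et al. (2023) concern sets that stay away from the axes. Drees and Huang (1998) found the best attainable rates for the stable tail dependence function. Zhang et al. (2023) showed that thresholding can be rate suboptimal in linear factor models, in Wasserstein distance and without ranks or moment constraints. We know of no earlier result separating the rates of $\hat\Phi$ and $\tilde\Phi$.

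Section 2 fixes the setting and Section 3 states the main results. Section 4 presents the rate-optimal estimator and Section 5 the examples. The proofs are in Sections 6 and 7.

**2. Spectral measures and their estimators.** Let $(X_{i1},X_{i2})$, $i=1,\dots,n$, be a random sample with continuous marginal distribution functions $F_1,F_2$. Let $P$ be the law of $U_i=(1-F_1(X_{i1}),1-F_2(X_{i2}))$ and put $P_s=s^{-1}P(s\,\cdot)$. Write $|x|=x_1\vee x_2$ and $m(x)=x_1\wedge x_2$.

Let $\mathcal P$ be the class of laws $P$ with the following properties. As $s\downarrow0$, the measure $P_s$ converges vaguely on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ to $\Lambda=\Lambda_c+\Lambda_d$. Here $\Lambda_d$ lives on the two lines at infinity, and $\Lambda_c$ has a density $\lambda$ that is continuous on $[0,\infty)^2\setminus\{(0,0)\}$. Moreover, $P$ has a density $c$, and

$$D(s):=\frac1s\int_{(0,s]^2}|c-\lambda|\to0,\qquad s\downarrow0 .$$

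These are the assumptions on $P$ in Theorem 3.2 of Einmahl and Segers (2009), where $D$ is called $\mathcal D_1$. The measure $\Lambda$ has Lebesgue marginals and $\lambda$ is homogeneous of degree $-1$. Hence $|x|\lambda(x)$ is bounded, $D\le2$, and

$$|P_s-\Lambda_c|\big((0,T]^2\big)=TD(Ts).\tag{2.1}$$

For $\alpha,K\in(0,\infty)$, let $\mathcal P(\alpha,K)$ consist of those $P\in\mathcal P$ for which

$$|x|\lambda(x)\le K\quad\text{for all }x,\qquad D(s)\le Ks^\alpha\quad\text{for all }s>0 .$$

Fix $p\in[1,\infty]$, which we suppress from the notation. Put

$$\rho(x)=\frac1{\|(1/x_1,1/x_2)\|_p},\qquad \vartheta(x)=\arctan\frac{x_2}{x_1},\qquad (\omega_1,\omega_2)(\theta)=\frac{(\sin\theta,\cos\theta)}{\|(\sin\theta,\cos\theta)\|_p}.$$

Then $m/2\le\rho\le m$ and $\omega_j(\vartheta(x))=\rho(x)/x_j$. We identify measures on $[0,\pi/2]$ with their distribution functions. The spectral measure of $P$ is

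$$\Phi(\theta)=\Lambda(C_\theta),\qquad C_\theta=\{\rho\le1,\ \vartheta\le\theta\}.$$

It satisfies the moment constraints

$$\int\omega_1\,d\Phi=\int\omega_2\,d\Phi=1.\tag{2.2}$$

Any measure satisfying (2.2) is called a *spectral measure*. Its total mass lies in $[1,2]$, and its Pickands dependence function is

$$A(v)=\int\max\{(1-v)\omega_1,v\omega_2\}\,d\Phi,\qquad v\in[0,1].$$

Throughout, $k=k_n$ is a deterministic *intermediate sequence* of integers, that is,

$$k\to\infty,\qquad t:=k/n\to0 .$$

Let $R_{ij}$ be the rank of $X_{ij}$ in the $j$th marginal sample. Put $Y_{ij}=(n+1-R_{ij})/k$ and $\hat\Lambda=k^{-1}\sum_i\delta_{Y_i}$. The empirical spectral measure is $\hat\Phi(\theta)=\hat\Lambda(C_\theta)$. With $f=\omega_1-\omega_2$, the MELE is given by

$$d\tilde\Phi\propto\frac{d\hat\Phi}{1+\mu f},\qquad\text{where }\mu\in(-1,1)\text{ solves }\int\frac f{1+\mu f}\,d\hat\Phi=0,\tag{2.3}$$

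normalized so that (2.2) holds. If there is no unique solution, let $\tilde\Phi$ be an arbitrary spectral measure.

Neither estimator charges the endpoints, so errors are measured on $J=[\eta,\pi/2-\eta]$ for a fixed $\eta\in(0,\pi/8]$. Let $\|\cdot\|_J$ and $\|\cdot\|_{J,2}$ be the supremum norm and the $L_2$ norm on $J$, and put

$$\operatorname{MISE}(\hat\Phi)=E\|\hat\Phi-\Phi\|_{J,2}^2 .$$

For $\eta=\pi/40$, this is the criterion that Einmahl and Segers (2009) use in the presence of atoms. Our upper bounds on the MISE hold for $E\|\cdot\|_J^2$ as well. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from zero and infinity.

**3. The price of reweighting.** Fix $\alpha>0$ and define

$$\beta=\frac\alpha{1+\alpha},\qquad \hat\beta=\frac{\alpha p}{1+\alpha+p},\qquad\tilde\beta=\hat\beta\wedge\beta,$$

with $\hat\beta=\alpha$ for $p=\infty$. Below, $K_0$ is a sufficiently large constant depending only on $\alpha$.

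THEOREM 3.1. *There is a law $P\in\mathcal P(\alpha,K_0)$, with $\Phi(\{\pi/2\})>0$, such that the following holds for every $p\in[1,\infty]$ and every intermediate sequence $k$.*

(i) *We have*

$$\operatorname{MISE}(\hat\Phi)=O(k^{-1}+t^{2\alpha}),\qquad\operatorname{MISE}(\tilde\Phi)\asymp k^{-1}+t^{2\beta}.$$

(ii) *For every $L\ge1$ there is a $\delta_L>0$ such that, with probability tending to one, every spectral measure $\Psi$ with $d\Psi\le L\,d\hat\Phi$ satisfies*

$$\|\Psi-\Phi\|_{J,2}\ge\delta_Lt^\beta .$$

With the best $k$ for each estimator, the MISE of $\hat\Phi$ is thus $O(n^{-2\alpha/(1+2\alpha)})$, while that of $\tilde\Phi$ has exact order $n^{-2\alpha/(1+3\alpha)}$. As $\alpha\to\infty$, these exponents approach $1$ and $2/3$.

In part (ii) the weights may depend on the data and even on $P$. The bound applies in particular to the Euclidean likelihood estimator, whose density with respect to $\hat\Phi$ tends to one uniformly in probability.

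The next result describes the worst case, in which the norm matters.

THEOREM 3.2. *For every $p\in[1,\infty]$, $K\ge K_0$ and intermediate sequence $k$,*

$$\sup_{P\in\mathcal P(\alpha,K)}\operatorname{MISE}(\hat\Phi)\asymp k^{-1}+t^{2\hat\beta},\qquad \sup_{P\in\mathcal P(\alpha,K)}\operatorname{MISE}(\tilde\Phi)\asymp k^{-1}+t^{2\tilde\beta}.$$

We have $\tilde\beta<\hat\beta$ if and only if $p>1+1/\alpha$. Beyond this point, increasing $p$ continues to improve the worst-case rate of $\hat\Phi$, but no longer that of $\tilde\Phi$. For $\alpha=1$ and the best $k$, the orders are as follows. The last row comes from Theorem 4.1.

| Worst-case MISE | $p=1$ | $p=2$ | $p=3$ | $p=\infty$ |
|---|---|---|---|---|
| Empirical spectral measure | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-6/11}$ | $n^{-2/3}$ |
| MELE | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Best possible | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |

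The same exponents delimit asymptotic normality at fixed distributions.

THEOREM 3.3. *Let $p\in[1,\infty]$, let $k$ be an intermediate sequence, and let $(\Phi^*,\beta^*)$ be either $(\hat\Phi,\hat\beta)$ or $(\tilde\Phi,\tilde\beta)$.*

(i) *If $\sqrt k\,t^{\beta^*}\to0$, then for every $K$ and every $P\in\mathcal P(\alpha,K)$, the process $\sqrt k(\Phi^*-\Phi)$ converges weakly in $\ell^\infty(J)$ to a centered, possibly degenerate, Gaussian process.*

(ii) *If $\sqrt k\,t^{\beta^*}$ is unbounded, then there is a fixed $P\in\mathcal P(\alpha,K_0)$ such that $\sqrt k\|\Phi^*-\Phi\|_{J,2}\to\infty$ in probability along a subsequence.*

REMARK 3.4. Conditions (3.8) and (4.10) of Einmahl and Segers (2009) require $\sqrt k\{\mathcal D_T(t)+1/T\}\to0$ for suitable $T=T_n$, where $\mathcal D_T(t)=|P_t-\Lambda_c|(m\le1,|x|\le T)$. By (2.1), this is guaranteed on $\mathcal P(\alpha,K)$ when $\sqrt k\,t^{\alpha/(2+\alpha)}\to0$. The exponent $\alpha/(2+\alpha)$ equals $\hat\beta$ and $\tilde\beta$ for $p=1$, and it is smaller than both for $p>1$.

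For the Pickands function $\tilde A$ of the MELE, considered in their Remark 4.4, there is a limitation at every distribution with an endpoint atom.

PROPOSITION 3.5. *Let $P\in\mathcal P$ have a spectral measure with an atom of size $a>0$ at $0$ or $\pi/2$. For every $p$ and every intermediate sequence $k$, with probability tending to one,*

$$\sup_{v\in[0,1]}|\tilde A(v)-A(v)|\ge a^2t/10 .$$

*Moreover, $\sqrt k(\tilde A-A)$ can converge weakly in $C[0,1]$ only if $k=o(n^{2/3})$.*

**4. Enforcing the constraints at the endpoints.** Theorem 3.1(ii) suggests changing the support of the estimator. We estimate the interior of $\Phi$ from the joint exceedances and let the constraints determine the two atoms. Put

$$\hat\Sigma=\hat\Lambda(|x|\le1,\ \vartheta\in\cdot),\qquad\Sigma=\Lambda(|x|\le1,\ \vartheta\in\cdot).$$

By homogeneity, $d\Sigma=(\omega_1\wedge\omega_2)\,d\Phi$. By (2.2),

$$\Phi(\{0\})=1-\int(1\vee\cot)\,d\Sigma,\qquad\Phi(\{\pi/2\})=1-\int(1\vee\tan)\,d\Sigma.\tag{4.1}$$

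Remove mass from $\hat\Sigma$, starting at the smallest angle and splitting an atom if necessary, until the integral of $1\vee\cot$ is at most one. Then do the same for $1\vee\tan$, starting at the largest angle. Call the result $\check\Sigma$. Define $d\check\Phi=d\check\Sigma/(\omega_1\wedge\omega_2)$ on $(0,\pi/2)$, and define the endpoint masses by (4.1) with $\check\Sigma$ in place of $\Sigma$. Then $\check\Phi$ is a spectral measure for every sample, and its Pickands function $\check A$ does not depend on $p$.

THEOREM 4.1. *For every $p\in[1,\infty]$, $K\ge K_0$ and intermediate sequence $k$,*

$$\sup_{P\in\mathcal P(\alpha,K)}E\Big[\|\check\Phi-\Phi\|_J^2+\sup_{v\in[0,1]}|\check A(v)-A(v)|^2\Big]=O(k^{-1}+t^{2\alpha}).$$

*For $k\asymp n^{2\alpha/(1+2\alpha)}$ this is $O(n^{-2\alpha/(1+2\alpha)})$. No estimator of $\Phi$ has a worst-case MISE of smaller order over $\mathcal P(\alpha,K)$, even if the marginals are known.*

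REMARK 4.2. The rate is the one of Drees and Huang (1998), and the lower bound is a standard two-point argument. The ingredients of $\check\Phi$ also have precedents. Joint exceedances are used in Ramos and Ledford (2009), explicit endpoint atoms in Guillotte, Perron and Segers (2011), and a related change of measure in the backward estimator of Drees, Segers and Warchoł (2015). The role of Theorem 4.1 is to show that the losses in Section 3 are avoidable.

**5. Examples.** The following distributions appear in Examples 5.1 and 5.2 of Einmahl and Segers (2009).

EXAMPLE 5.1 (Cauchy). The density $(2\pi)^{-1}(1+x^2+y^2)^{-3/2}$ on $\mathbb R^2$ has a spectral measure with atoms of size $1/2$ at both endpoints. Put $\kappa(s)=s/4$ and $\nu=p\wedge2$.

EXAMPLE 5.2 (Mixture). For $0<r<1$, the distribution function $(1-1/x)(1-1/y)\{1+r/(x+y)\}$ on $[1,\infty)^2$ has a spectral measure with atoms of size $1-r$ at both endpoints. Put $\kappa(s)=\frac12(1-r)s\log(1/s)$ and $\nu=1$.

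THEOREM 5.3. *Let $p\in(1,\infty]$ and let $k$ be an intermediate sequence. In both examples,*

$$\operatorname{MISE}(\hat\Phi)=O(k^{-1}+t^{2\nu}),\qquad\operatorname{MISE}(\tilde\Phi)\asymp k^{-1}+\kappa(t)^2 .$$

*If $\sqrt k\,\kappa(t)\to\infty$, then $(\tilde\Phi-\Phi)/\kappa(t)\to-\Phi$ in probability, uniformly on $J$.*

For the Cauchy distribution, the best MISE of the MELE has order $n^{-2/3}$, whereas $\hat\Phi$ attains $O(n^{-4/5})$ for $p\ge2$. For the mixture, the corresponding orders are $(n^{-1}\log n)^{2/3}$ and $O(n^{-2/3})$. The mixture with $r=1/2$ is one of the models in which the MELE was found to be better at $n=1000$. For $p>1$ that ranking is asymptotically reversed.

**6. Proofs of the results in Section 3.** The letter $C$ denotes constants that may depend on $\alpha,K,p,\eta$, and also on $P$ when a single $P$ is considered. We take $n$ large and read $y^\infty=0$ for $0\le y<1$. Put

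$$\Phi^{(s)}(\theta)=P_s(C_\theta),\qquad e_j^{(s)}=\int\omega_j\,d\Phi^{(s)}-1,\qquad\hat e_j=\int\omega_j\,d\hat\Phi-1,$$

and $|\hat e|=|\hat e_1|\vee|\hat e_2|$. Both $\Phi^{(s)}$ and $\hat\Phi$ have mass at most $4$.

6.1. *The effect of the ranks.* We enclose random sets between deterministic ones, a device used in Einmahl, de Haan and Piterbarg (2001) and Clémençon et al. (2023).

Let $V_i=U_i/t$ and $\Lambda_n=k^{-1}\sum_i\delta_{V_i}$. For a suitably measurable VC-subgraph class $\mathcal H$ with envelope $H$, Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) give

$$E\sup_{h\in\mathcal H}|(\Lambda_n-P_t)h|^2\le Ck^{-1}P_tH^2,\tag{6.1}$$

where $C$ depends only on the VC index.

Define $\Gamma_j(y)=\Lambda_n(x_j\le y)$ if $\min_iV_{ij}\le y\le1/t$, and $\Gamma_j(y)=y$ otherwise. With $\Gamma=(\Gamma_1,\Gamma_2)$ acting coordinatewise, $Y_i=\Gamma(V_i)$ almost surely. Let $q(y)=y^{1/4}\vee y$. For a pair $b=(b_1,b_2)$ of functions on $(0,\infty)$, put $\|b\|_q=\max_j\sup_y|b_j(y)|/q(y)$. Set

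$$w_n=\sqrt k(\Gamma-\mathrm{id}),\qquad\zeta=\|w_n\|_q/\sqrt k .$$

By (6.1),

$$E\sup_{2^l\le y\le2^{l+1}}\{w_{nj}(y)/q(y)\}^2\le C2^{-|l|/2},\qquad l\in\mathbb Z.\tag{6.2}$$

In particular, $E\zeta^2\le C/k$.

Let $N$ be one of the four functions $\rho(x),x_1,x_2,|x|$. For $|z|\le1/4$, let $S_\theta^N(z)$ be the set of $x\in(0,\infty)^2$ such that

$$N(x)\le1+2z,\qquad\{x_2-zq(x_2)\}\cos\theta\le\{x_1+zq(x_1)\}\sin\theta .$$

Write $S^N_\theta=S^N_\theta(0)$. These sets increase with $\theta$ and lie in $\{m\le3\}$. They form a VC class, since both inequalities involve finite-dimensional spaces of functions.

If $x,y\in(0,\infty)^2$ satisfy $|y_j-x_j|\le zq(x_j)$ for $j=1,2$, with $0\le z\le1/4$, then

$$x\in S^N_\theta(-z)\ \Longrightarrow\ y\in S^N_\theta\ \Longrightarrow\ x\in S^N_\theta(z).\tag{6.3}$$

Only the radial inequality for $N=\rho$ needs comment. If $\rho(x)>1+2z$, both coordinates of $x$ exceed one, so $\rho(y)\ge(1-z)\rho(x)>1$. If $\rho(x)\le1-2z$, take the multiple $x'\ge x$ of $x$ with $\rho(x')=1-2z$. Its coordinates are at least $1/2$, so $y\le(1+2z)x'$ and $\rho(y)\le1$.

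The angular conditions for $z$ and $-z$ can differ on $\{m\le3\}$ only within

$$B_\theta(z)=\Big\{m\le3,\ |x_2\cos\theta-x_1\sin\theta|\le z\frac{q(m)}m(x_2\cos\theta+x_1\sin\theta)\Big\}.$$

Put $\sigma=\log(x_2/x_1)$. Let $T_\theta=\tan\theta\vee\cot\theta$ on $(0,\pi/2)$, and let $T_{\pi/2}=1$. If $m>2z$, then $zq(m)/m\le1/2$. Hence

$$B_\theta(z)\subset\{m\le2z\}\cup\{m\le3,\ |x|\le9T_\theta,\ |\sigma-\log\tan\theta|\le3zq(m)/m\},$$

where the second set is absent for $\theta\in\{0,\pi/2\}$. In the coordinates $(m,\sigma)$, the density of $\Lambda_c$ is $|x|\lambda(x)$. If this is at most $K$, then by (2.1) and homogeneity,

$$\Lambda_c\big(S^N_\theta(z)\setminus S^N_\theta(-z)\big)\le Cz,\qquad P_t(B_\theta(z))\le Cz+\Delta(\theta),\tag{6.4}$$

where $\Delta(\theta)=9T_\theta D(9T_\theta t)$. If also $|u|c(u)\le K$, the term $\Delta(\theta)$ is not needed.

LEMMA 6.1. *Let $P\in\mathcal P$ and $|x|\lambda(x)\le K$. There are random variables $\xi\ge0$ and $t_\pm\in[t/2,2t]$, with $E\xi^2\le C/k$ and $|t_\pm/t-1|\le\xi$, such that for $\theta\in(0,\pi/2]$ and $j=1,2$,*

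$$\Phi^{(t_-)}(\theta)-\xi-\Delta(\theta)\le\hat\Phi(\theta)\le\Phi^{(t_+)}(\theta)+\xi+\Delta(\theta),$$

$$e_j^{(t_-)}-\xi\le\hat e_j\le e_j^{(t_+)}+\xi .$$

*If $|u|c(u)\le K$, then $\Delta(\theta)$ may be omitted.*

PROOF. If $\zeta>1/4$, take $t_\pm=t$ and $\xi=16\zeta$. Otherwise take $t_\pm=(1\pm2\zeta)t$. By (6.3), $\hat\Phi(\theta)$ lies between the two values $\Lambda_n(S_\theta^\rho(\pm\zeta))$. Moreover,

$$P_t(\rho\le1\pm2\zeta,\ \vartheta\le\theta)=(1\pm2\zeta)\Phi^{(t_\pm)}(\theta).$$

The first assertion now follows from (6.1) and (6.4).

Next, the sine of the angle between $x$ and $y$ is at most $\|x-y\|_2/(\|x\|_2\vee\|y\|_2)$. Therefore

$$|\vartheta(Y_i)-\vartheta(V_i)|\le3\zeta(1\vee|Y_i|^{-3/4}).$$

Since $\omega_j$ is Lipschitz, replacing $\omega_j(\vartheta(Y_i))$ by $\omega_j(\vartheta(V_i))$ in $\hat e_j$ costs at most

$$C\zeta\Big\{4+k^{-1}\sum_{l\le k}(l/k)^{-3/4}\Big\}\le C\zeta .$$

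Now enclose $\mathbf 1\{\rho(Y_i)\le1\}$ between $\mathbf 1\{\rho(V_i)\le1\pm2\zeta\}$, and apply (6.1) to the functions $\omega_j(\vartheta)\mathbf 1(\rho\le y)$, $y\le3/2$. □

6.2. *Upper bounds.* Let $Q$ be $\Lambda$, $\hat\Lambda$, or $P_s$ with $s\le1$. Then $Q(x_j\le1)=1$ and $Q(1<x_j\le1+y)\le y$. Let $\theta\in(0,\pi/2)$, $T\ge2T_\theta$ and $\tau=\operatorname{arccot}T$. Since $x_2=\rho\,\|(1,\tan\vartheta)\|_p$, we have $Q(\rho\le1<x_2,\ \vartheta\le\tau)\le T^{-p}$. Equivalently,

$$0\le Q(C_\theta)-1+Q(x_2\le1,\ \vartheta>\tau)-Q(\rho\le1,\ \tau<\vartheta\le\theta)\le T^{-p}.\tag{6.5}$$

This refines the truncation in the proof of Theorem 3.2 of Einmahl and Segers (2009). The last two sets lie in $\{m\le2,|x|\le2T\}$. For $\theta=\pi/2$, split $C_{\pi/2}$ at $\pi/4$ and treat the upper part with the coordinates interchanged.

Apply (6.5) to $P_{t_\pm}$ and $\Lambda$. By (2.1), Lemma 6.1 and the monotonicity of $sD(s)$,

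$$|\hat\Phi(\theta)-\Phi(\theta)|\le\xi+4\wedge\{CTD(9Tt)+T^{-p}\},\qquad T\ge2T_\theta,\quad\theta\in(0,\pi/2].$$

Define the norm

$$\|h\|_*=\|h\|_J+\int_0^{\pi/2}|h|+|h(\pi/2)| .$$

For fixed $P\in\mathcal P$, dominated convergence gives $\|\hat\Phi-\Phi\|_*\le C\xi+o(1)$, with a deterministic $o(1)$. On $\mathcal P(\alpha,K)$, choose $T=2(T_\theta\vee t^{-\alpha/(1+\alpha+p)})$. Since

$$\int_0^{\pi/2}(1\wedge T_\theta^{1+\alpha}t^\alpha)\,d\theta\le Ct^\beta,\tag{6.6}$$

we obtain

$$\|\hat\Phi-\Phi\|_J\le\xi+Ct^{\hat\beta},\qquad\|\hat\Phi-\Phi\|_*\le C(\xi+t^{\tilde\beta}).\tag{6.7}$$

LEMMA 6.2. *Let $P\in\mathcal P$ and $|x|\lambda(x)\le K$, and put $I(\theta)=\int_{[0,\theta]}f\,d\Phi$. There is an $\varepsilon_0>0$, depending only on $K$ and $p$, such that $\|\hat\Phi-\Phi\|_*\le\varepsilon_0$ implies the following. Equation (2.3) has a unique solution, $d\tilde\Phi\le2\,d\hat\Phi$, and*

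$$\|\tilde\Phi-\hat\Phi-\ell_0\Phi-\ell_1I\|_J\le C|\hat e|\,\|\hat\Phi-\Phi\|_*,$$

*where*

$$\ell_1=-\frac{\hat e_1-\hat e_2}{\int f^2d\Phi},\qquad\ell_0=-\hat e_2-\ell_1\int\omega_2f\,d\Phi .$$

PROOF. Write $\varepsilon=\|\hat\Phi-\Phi\|_*$. For Lipschitz $\phi$ and $\theta\in J\cup\{\pi/2\}$, integration by parts gives $\int_{[0,\theta]}\phi\,d(\hat\Phi-\Phi)=O(\varepsilon)$. In particular, $|\hat e|\le C\varepsilon$.

The mass of $\Phi$ is at least one, and $\Phi(|\log\tan\theta|\le y)\le4Ky$. So $\int f^2d\Phi$ is bounded below, and for small $\varepsilon_0$ the same holds for $\int f^2d\hat\Phi$.

The integral in (2.3) equals $\hat e_1-\hat e_2$ at $\mu=0$. As $|f|\le1$, its derivative on $(-1,1)$ is at most $-\frac14\int f^2d\hat\Phi$. Hence it has a unique root, and $\mu=O(|\hat e|)$. Expanding the equation gives $\mu=-\ell_1+O(|\hat e|\varepsilon)$. The normalizing integral is

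$$\int\frac{\omega_2}{1+\mu f}\,d\hat\Phi=1-\ell_0+O(|\hat e|\varepsilon).$$

Thus $d\tilde\Phi/d\hat\Phi=1+\ell_0+\ell_1f+O(|\hat e|\varepsilon)$ uniformly. Integrate this over $[0,\theta]$. □

For large $n$, the inequality $\|\hat\Phi-\Phi\|_*>\varepsilon_0$ forces $\xi\ge1/C$. Since $\tilde\Phi$ has mass at most two, it follows that

$$\|\tilde\Phi-\Phi\|_J\le\|\hat\Phi-\Phi\|_J+C(|\hat e|+\xi),\tag{6.8}$$

both for fixed $P\in\mathcal P$ and uniformly on $\mathcal P(\alpha,K)$.

6.3. *The stochastic error.* Fix $P\in\mathcal P$ and let $\mathcal L=\{x\in(0,\infty)^2:m(x)\le4\}$. By maximal coupling, extend the $V_i$ to i.i.d. pairs $(V_i,V_i')$ as follows. The law of $V_i'$ is $t\Lambda_c$ on $\mathcal L$, with the remaining mass at an extra point that is ignored in all sums, and

$$\Pr(V_i=V_i'\in B)=t(P_t\wedge\Lambda_c)(B),\qquad B\subset\mathcal L .$$

Put $\hat\Lambda'=k^{-1}\sum_i\delta_{\Gamma(V_i')}$, with the same $\Gamma$ as before. Let $kM(T)$ count the points $V_i$ and $V_i'$ in $\mathcal L\cap(0,3T]^2$ for which $V_i\ne V_i'$. On $\{\zeta\le1/4\}$, for $T\ge1$,

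$$|\hat\Lambda-\hat\Lambda'|(m\le2,|x|\le2T)\le M(T),\qquad\text{and}\qquad EM(T)\le16\wedge3TD(3Tt).\tag{6.9}$$

Let $W$ be Gaussian white noise with intensity $\Lambda$, and let $W_j(y)=W(x_j\le y)$.

LEMMA 6.3. *For $N\in\{\rho,x_1,x_2\}$, the processes $G_n^N(\theta)=\sqrt k(\hat\Lambda'-\Lambda_c)(S_\theta^N)$ converge jointly and weakly in $\ell^\infty[0,\pi/2]$ to*

$$G^N(\theta)=W(S_\theta^N)+Z_\theta^N(W_1,W_2).$$

*Here the $Z_\theta^N$ are linear functionals, uniformly bounded for $\|\cdot\|_q$. The limits are continuous and vanish at $0$.*

PROOF. We omit the superscript $N$.

A. Put $\mathbb W_n=\sqrt k(k^{-1}\sum_i\delta_{V_i'}-\Lambda_c)$ on $\mathcal L$. By (2.1) and $\Lambda_c(\mathcal L)\le8$, we have $(\Lambda_c-P_t)^+(\mathcal L)\to0$. So the covariances of $(\mathbb W_n(S_\cdot),w_n)$ converge to those of $(W(S_\cdot),(W_1,W_2))$, and Lindeberg's theorem gives convergence of the finite-dimensional distributions.

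Each component is a time-changed univariate tail empirical process. Tightness of such processes on compact intervals, together with (6.2), gives joint weak convergence, with the norm $\|\cdot\|_q$ for $w_n$. Almost surely, $(W_1,W_2)$ lies in the $\|\cdot\|_q$-closure of the space $\mathcal B$ of smooth pairs with compact support in $(0,\infty)$.

B. In the coordinates $(N,\sigma)$ we have $d\Lambda_c=dN\,\varphi(\sigma)\,d\sigma$, where $\varphi=(m/N)|x|\lambda(x)$ and $m/N\le2$. As a function of $\sigma$, the factor $|x|\lambda(x)$ is continuous and integrable, and it has limits at $\pm\infty$. Hence $\varphi$ is integrable, uniformly continuous and vanishes at $\pm\infty$.

For $b\in\mathcal B$ let $\gamma_h=\mathrm{id}+hb$, and put

$$\dot\sigma=\frac{b_2(x_2)}{x_2}-\frac{b_1(x_1)}{x_1},\qquad\dot N=\sum_jb_j(x_j)\,\partial_j\log N .$$

Uniformly, $\sigma\circ\gamma_h=\sigma+h\dot\sigma+O(h^2)$, and $\dot\sigma$ is bounded and Lipschitz in $\sigma$. Also, $h^{-1}\log(N\circ\gamma_h/N)$ is bounded and tends to $\dot N$, locally uniformly off the diagonal.

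Let $\sigma_\theta=\log\tan\theta$. Composition with $\gamma_h$ changes both of the indicators $\mathbf 1(N\le1)$ and $\mathbf 1(\sigma\le\sigma_\theta)$ only on a set of $\Lambda_c$-measure $O(h^2)$. We may therefore treat the two changes separately, integrating the first over $N$ and the second over $\sigma$. Uniformly in $\theta$, as $h\downarrow0$,

$$\frac{\Lambda_c(\gamma_h^{-1}S_\theta)-\Lambda_c(S_\theta)}h\to Z_\theta(b):=-\int_{-\infty}^{\sigma_\theta}\dot N(1,\sigma)\varphi(\sigma)\,d\sigma-\varphi(\sigma_\theta)\int_0^1\dot\sigma(N,\sigma_\theta)\,dN .$$

The limit is continuous on $[0,\pi/2]$ and vanishes at $0$. By (6.3) and (6.4), $|Z_\theta(b)|\le C\|b\|_q$. Extend each $Z_\theta$, with this bound, to all pairs of finite norm.

C. Let $\varepsilon>0$ and $h=k^{-1/2}$. By part A there is a finite subset of $\mathcal B$ that, with probability at least $1-\varepsilon$ for large $n$, contains a $b$ with $\|w_n-b\|_q\le\varepsilon$. For this $b$, (6.3) places $\Gamma^{-1}S_\theta$ between the sets

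$$A_\theta^\pm=\gamma_h^{-1}S_\theta(\pm2\varepsilon h)\subset\mathcal L .$$

For large $n$, we have $m\circ\gamma_h\ge m/2$, the image of $\Lambda_c$ under $\gamma_h$ has density at most $C/|x|$, and along each ray the derivative of $\log N\circ\gamma_h$ with respect to $\log N$ is at least $1/2$. So the argument for (6.4) gives

$$\Lambda_c(A_\theta^+\setminus A_\theta^-)\le C\varepsilon h,$$

with $C$ independent of $b$ and $\varepsilon$. It also gives $\sup_\theta\Lambda_c(A_\theta^\pm\triangle S_\theta)=O(h)$.

By Chebyshev's inequality, $\mathbb W_n(A_\theta^\pm)-\mathbb W_n(S_\theta)\to0$ in probability for each $\theta$. This convergence is uniform. Indeed, both families of sets are increasing, so both processes are tail empirical processes whose time changes converge uniformly to the continuous function $\Lambda_c(S_\theta)$. They are therefore asymptotically equicontinuous.

With part B, we find on the event above that

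$$\sup_\theta|G_n(\theta)-\mathbb W_n(S_\theta)-Z_\theta(w_n)|\le C\varepsilon+o_p(1).$$

Since $\varepsilon$ is arbitrary, part A completes the proof. □

LEMMA 6.4. *Let $P\in\mathcal P$, with $\lambda>0$ on an open cone whose angles lie in $J$. If $\sqrt kD(3t\cot\eta)\to0$, then $\liminf k\operatorname{MISE}(\hat\Phi)>0$. If in addition $|\hat e|=O_p(k^{-1/2})$, the same holds for $\tilde\Phi$.*

PROOF. Choose a smooth $\phi\not\equiv0$, compactly supported in the angles of that cone, with $\int\phi\,d\Phi=\int\phi f\,d\Phi=0$. Put $g=\phi(\vartheta)\mathbf 1(\rho\le1)$. By (6.9) and Lemma 6.3,

$$\sqrt k\int\phi\,d(\hat\Phi-\Phi)\xrightarrow{d}W(g)+Z,$$

where $Z$ is a bounded linear functional of $(W_1,W_2)$.

This limit is nondegenerate. Indeed, $\partial_1\partial_2\phi(\vartheta)=-(x_1x_2)^{-1}d^2\phi/d\sigma^2$ does not vanish identically. So there is a smooth $H$, compactly supported in $\{\rho<1,\lambda>0\}\cap(0,\infty)^2$, with $\int g\,\partial_1\partial_2H\ne0$. The variable $W(\partial_1\partial_2H/\lambda)$ is then correlated with $W(g)$. It is independent of $(W_1,W_2)$, because $\partial_1\partial_2H$ integrates to zero on horizontal and vertical lines.

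As $|\int\phi\,d(\hat\Phi-\Phi)|\le C\|\hat\Phi-\Phi\|_{J,2}$, the first claim follows. For the second, Lemma 6.2 and the choice of $\phi$ give $\int\phi\,d(\tilde\Phi-\hat\Phi)=o_p(k^{-1/2})$. □

6.4. *A family of distributions.* We first record formulas for the bias. For $\theta\in J$ and $j=1,2$, put

$$\psi_\theta=\mathbf 1_{C_\theta}-\mathbf 1(x_2\le1),\qquad\chi_j=(\rho/x_j)\mathbf 1(\rho\le1)-\mathbf 1(x_j\le1).$$

These functions are bounded by one. They vanish off $\{m\le2\}$ and on the lines at infinity. Hence, for $s\le1$,

$$\Phi^{(s)}(\theta)-\Phi(\theta)=(P_s-\Lambda_c)\psi_\theta,\qquad e_j^{(s)}=(P_s-\Lambda_c)\chi_j.\tag{6.10}$$

Let $T_0=4\cot\eta$. The square $(0,T_0]^2$ contributes at most $T_0D(T_0s)$ to these integrals. What remains are the two arms

$$E_1=\{x_1>T_0,\ x_2\le2\},\qquad E_2=\{x_2>T_0,\ x_1\le2\}.$$

On $E_1$ we have $\psi_\theta=\mathbf 1(\rho\le1<x_2)$ and, with $y=x_2/x_1$,

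$$\psi_\theta\le\mathbf 1(1<x_2\le1+y^p),\qquad0\le\chi_1\le y,\qquad|\chi_2|\le y^p+\mathbf 1(1<x_2\le1+y^p).\tag{6.11}$$

On $E_2$ we have $\psi_\theta=0$, and the bounds for $\chi_1,\chi_2$ hold with the indices interchanged.

Now fix a continuous function $\lambda_0\ge0$, homogeneous of degree $-1$ and positive exactly on $\{1/2<x_2/x_1<1\}$, with $\int\lambda_0(x_1,1)\,dx_1=1$. Then

$$\int\lambda_0(1,x_2)\,dx_2=\int x_1^{-1}\lambda_0(x_1,1)\,dx_1=1-a\qquad\text{for some }a\in(0,1/2).$$

Let $g\ge0$ be supported in $(0,1/2]^2$, with marginal densities $g_1\le a$ and $g_2\le1$. On the unit square define

$$c(u)=\lambda_0(u)\{1-g_2(u_2)\}+g(u)+\frac{d_1(u_1)d_2(u_2)}{\int_0^1d_2},\tag{6.12}$$

where

$$d_1(u_1)=a-g_1(u_1)+\int\lambda_0(u)g_2(u_2)\,du_2,\qquad d_2(u_2)=\int_1^\infty\lambda_0(u)\,du_1 .$$

The first two terms of (6.12) together have marginal densities $1-d_1$ and $1-d_2$. So $c$ is a density with uniform marginals. Call its law $P[g]$.

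The third term vanishes for $u_2\le1/2$. Hence, with $\lambda=\lambda_0$,

$$D(s)\le\frac2s\int_0^sg_2,\qquad s\le1/2.\tag{6.13}$$

If the right side tends to zero, then $P[g]\in\mathcal P$, since (2.1) and the uniform marginals imply vague convergence. The spectral measure consists of an atom $a$ at $\pi/2$ and a positive density on $(\arctan\frac12,\pi/4)$. If the right side is at most $Cs^\alpha$, with $C$ depending only on $\alpha$, then $P[g]\in\mathcal P(\alpha,K_0)$ for a suitable $K_0$.

PROOF OF THEOREM 3.1. Put $\gamma=1-\beta=1/(1+\alpha)$. Choose $\delta>0$ with $\delta^\beta\le\beta$ and $\delta^\gamma\le1/4$. Let $P=P[g]$ for

$$g(u)=a\,u_1^{-\gamma}\,\mathbf 1(u_1\le\delta,\ u_1^\gamma<u_2\le2u_1^\gamma).$$

Then $g_1=a$ on $(0,\delta]$ and $g_2(v)\le\beta^{-1}(\delta^\beta\wedge v^\alpha)$. Thus $P\in\mathcal P(\alpha,K_0)$, and $d_1(u_1)\le Cu_1^\alpha$ for $u_1\le\delta$.

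A. *Upper bounds.* For small $s$, neither $P_s$ nor $\Lambda_c$ charges $E_1$. By (6.10), $\|\Phi^{(s)}-\Phi\|_J=O(s^\alpha)$.

On $E_2$, the measure $\Lambda_c$ has no mass, and the third term of (6.12) gives $P_s$ a mass $O(s^\alpha)$. The rest of the mass there comes from $g$ and satisfies $x_1/x_2\le(2s)^\beta$. By (6.11) and the uniform marginals, $e_j^{(s)}=O(s^\beta)$. Lemma 6.1 and (6.8) yield both upper bounds in (i).

B. *Proof of* (ii). Let $\phi:[0,\pi/2]\to[0,1]$ be smooth, equal to one on $[\arctan\frac12,\pi/4]$ and supported in $(\pi/8,3\pi/8)$. Then $\int\phi\omega_2\,d\Phi=1$ and $\int\phi\omega_1\,d\Phi=1-a$.

Let $\Psi$ be a spectral measure and put $\varepsilon=\|\Psi-\Phi\|_{J,2}$. Integration by parts and the constraints on $\Psi$ give

$$\int(1-\phi)\omega_2\,d\Psi\le C\varepsilon,\qquad\int(1-\phi)\omega_1\,d\Psi\ge a-C\varepsilon .$$

Since $\omega_1=\omega_2\tan\theta$, it follows for every $T\ge1$ that

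$$a\le\Psi(\tan\theta>T)+2CT\varepsilon.\tag{6.14}$$

Work on $\{\zeta\le1/4\}$. An observation counted by $\hat\Phi(\tan\theta>T)$ has $Y_{i1}\le2$, hence $U_{i1}\le3t$. The expected number of observations with $U_{i1}\le3t$ and $U_{i2}>1/2$ is $O(kt^\alpha)=o(k)$. Every other counted observation has $U_{i2}\le2(3t)^\gamma$. It therefore has $Y_{i2}\le8t^{-\beta}$, and so $Y_{i1}\le8t^{-\beta}/T$. The $Y_{i1}$ are distinct positive multiples of $1/k$, whence

$$\hat\Phi(\tan\theta>T)\le8t^{-\beta}/T+o_p(1).$$

Take $T=32Lt^{-\beta}/a$. With probability tending to one, all $\Psi$ with $d\Psi\le L\,d\hat\Phi$ have $\Psi(\tan\theta>T)\le a/2$. Then (6.14) gives $\varepsilon\ge a/(4CT)$, which is (ii).

C. *The lower bound in* (i). By Lemma 6.2 and (ii) with $L=2$, the MISE of $\tilde\Phi$ is at least a constant times $t^{2\beta}$. Along any subsequence on which $\sqrt k\,t^\beta$ is bounded, we have $\sqrt k\,t^\alpha\to0$ and, by part A, $|\hat e|=O_p(k^{-1/2})$. Lemma 6.4 then supplies the lower bound of order $k^{-1}$. □

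The next lemma provides the remaining lower bounds.

LEMMA 6.5. *Let $(\Phi^*,\beta^*)$ be as in Theorem 3.3, and suppose that $\sqrt k\,t^{\beta^*}\to\infty$ along a subsequence. Then there are $P\in\mathcal P(\alpha,K_0)$ and $\delta>0$ such that $\Pr(\|\Phi^*-\Phi\|_{J,2}\ge\delta t^{\beta^*})\to1$ along a further subsequence.*

PROOF. For $\tilde\Phi$ with $\tilde\beta=\beta$, which includes $p=\infty$, use Theorem 3.1(ii) and Lemma 6.2.

A. Consider $\hat\Phi$ with $p=\infty$. Take $P=P[g]$ with

$$g(u)=a\,u_1^{\alpha-1}\mathbf 1(u_1\le1/4,\ u_1<u_2\le2u_1).$$

Here $g_1\le a$, $g_2(v)\le v^\alpha$, and $|u|c(u)$ is bounded. Near the origin $c-\lambda_0$ is homogeneous of degree $\alpha-1$, and $E_1$ is not charged for small $s$. So (6.10) gives $\Phi^{(s)}-\Phi=s^\alpha B$ on $J$ for small $s$, with a fixed continuous function $B$. This function is strictly increasing on $(\pi/4,\arctan2)$. By Lemma 6.1 without $\Delta$, we have $\hat\Phi-\Phi=t^\alpha\{B+o_p(1)\}$ uniformly on $J$.

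B. Let $p<\infty$. We place mass in thin strips just beyond a marginal threshold. Choose sample sizes $n_l$ from the subsequence, let $t_l$ be the corresponding values of $t$, and define

$$T_l=t_l^{-\alpha/(1+\alpha+p)},\qquad(1+\kappa_l)^2=\|(1,1/(2T_l))\|_p,\qquad l\ge1 .$$

Then $\kappa_l\asymp T_l^{-p}=t_l^{\hat\beta}$ and $\kappa_lt_l\le(T_lt_l)^{1+\alpha}$. We may choose the $n_l$ so that $T_l\ge4$, $T_1t_1\le1/4$ and $T_{l+1}t_{l+1}\le t_l/4$. Put

$$g(u)=\sum_l\frac a{T_lt_l}\mathbf 1\{t_l<u_1\le(1+\kappa_l)t_l,\ T_lt_l<u_2\le2T_lt_l\}.$$

The rectangles have disjoint projections on each axis, so $g_1\le a$ and $g_2\le1$. Also,

$$\int_0^sg_2\le\sum_{l:\,T_lt_l<s}(T_lt_l)^{1+\alpha}\le2s^{1+\alpha}.$$

Let $P$ be $P[g]$ with its coordinates interchanged. By (6.13), $P\in\mathcal P(\alpha,K_0)$.

Let $s=t_l\{1+o(\kappa_l)\}$, and evaluate the first integral in (6.10). The square contributes $O(t_l^\alpha)$. On $E_1$, the third term of (6.12) contributes $O(t_l^p)$ by (6.11). Both are $o(\kappa_l)$, because $\hat\beta<\alpha\wedge p$.

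Of the reflected rectangles, only the $l$th meets $sE_1$, and it is contained in $sE_1$. On it $u_2/u_1>1/(2T_l)$, so

$$\rho(u)=\frac{u_2}{\|(1,u_2/u_1)\|_p}\le\frac{t_l}{1+\kappa_l}\le s .$$

There $\psi_\theta(u/s)=\mathbf 1(u_2>s)$, and the rectangle contributes $a\kappa_l\{1+o(1)\}$. Since $\xi=o_p(\kappa_l)$, we may use this computation with $s=t_\pm$ in Lemma 6.1. It gives

$$\|\hat\Phi-\Phi-a\kappa_l\|_J=o_p(\kappa_l),$$

which settles the case of $\hat\Phi$.

C. It remains to treat $\tilde\Phi$ when $p<\infty$ and $\tilde\beta=\hat\beta$. For the law of part B, (6.7) and Lemma 6.2 give

$$\tilde\Phi-\Phi=a\kappa_l+\ell_0\Phi+\ell_1I+o_p(\kappa_l)\qquad\text{uniformly on }J .$$

The constant function $1$ has positive distance in $L_2(J)$ from the span of $\Phi$ and $I$. Otherwise we would have $1=y_0\Phi+y_1I$ on $J$ for some constants $y_0,y_1$. Then $y_0+y_1f$ would vanish on an interval, which forces $y_0=y_1=0$ because $f$ is strictly increasing. This contradiction proves the lemma. □

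PROOF OF THEOREM 3.2. The upper bounds follow from (6.7), (6.8) and $|\hat e|\le C\|\hat\Phi-\Phi\|_*$. For the lower bounds, it suffices to show that every subsequence has a further subsequence on which they hold. If $\sqrt k\,t^{\beta^*}$ is unbounded on the subsequence, use Lemma 6.5. If it is bounded, apply Lemma 6.4 to $P[0]$. For this law $D$ vanishes on $(0,1/2]$, and in the case of $\tilde\Phi$, (6.7) gives $|\hat e|=O_p(k^{-1/2})$. □

PROOF OF THEOREM 3.3. Part (ii) follows from Lemma 6.5.

In part (i), we have $\sqrt k\,t^{\hat\beta}\to0$ in both cases. So there are $T_n\to\infty$ with

$$\sqrt k(T_n^{1+\alpha}t^\alpha+T_n^{-p})\to0 .$$

Apply (6.5) to $\hat\Lambda$ and $\Lambda$ with $T=T_n\vee2T_\theta$, and use (6.9). On $\{\zeta\le1/4\}$, for $0<\theta<\pi/2$,

$$\sqrt k(\hat\Phi-\Phi)(\theta)=G_n^\rho(\theta)-G_n^{x_2}(\pi/2)+\{G_n^{x_2}(\tau)-G_n^\rho(\tau)\}+r_n(\theta),$$

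where $|r_n(\theta)|\le\sqrt k\{2M(T)+T_n^{-p}\}$. Since $\tau\le\operatorname{arccot}T_n\to0$, Lemma 6.3 shows that the term in braces is uniformly $o_p(1)$. By (6.9), $\|r_n\|_J=o_p(1)$. This proves (i) for $\hat\Phi$.

At $\theta=\pi/2$, the same argument on the two halves of $C_{\pi/2}$ gives the expansion

$$G_n^\rho(\pi/2)-G_n^{x_2}(\pi/2)-G_n^{x_1}(\pi/2)+o_p(1).$$

Furthermore, (6.6) and (6.9) imply

$$E\int_0^{\pi/2}M(T_n\vee2T_\theta)\,d\theta\le C(T_n^{1+\alpha}t^\alpha+t^\beta).$$

If $\sqrt k\,t^{\tilde\beta}\to0$, the process $\sqrt k(\hat\Phi-\Phi)$ therefore converges weakly in the norm $\|\cdot\|_*$ to a centered Gaussian process. By Lemma 6.2, $\sqrt k(\tilde\Phi-\Phi)$ is, up to $o_p(1)$, its image under a bounded linear map into $\ell^\infty(J)$. □

PROOF OF PROPOSITION 3.5. By symmetry, let the atom be at $0$. By (2.2),

$$A(v)=1-v+\int\{v\omega_2-(1-v)\omega_1\}^+d\Phi\ge1-v+av .$$

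Choose $v=v_n$ with $v/(1-v)=at/4$. The integrand is at most $v$, and it vanishes unless $\tan\theta<at/4$. Since $Y_{i1}\le1/t$, an observation with such an angle has $Y_{i2}<a/4$. Hence $\hat\Phi(\tan\theta<at/4)\le a/4$.

By Lemma 6.2, $d\tilde\Phi\le2\,d\hat\Phi$ with probability tending to one. In that case

$$A(v_n)-\tilde A(v_n)\ge av_n/2\ge a^2t/10 .$$

Finally, $v_n\to0$ and $\tilde A(0)=A(0)$. So tightness in $C[0,1]$ forces $\sqrt k\,t\to0$, that is, $k=o(n^{2/3})$. □

**7. Proofs of Theorems 4.1 and 5.3.**

PROOF OF THEOREM 4.1. A. Let $\varepsilon=\sup_\theta|\hat\Sigma(\theta)-\Sigma(\theta)|$. For $N=|x|$, the sets $S_\theta^N(z)$ lie in $(0,2]^2$. So (2.1) and (6.1)–(6.4) give

$$E\varepsilon^2\le C\{k^{-1}+D(2t)^2\}.$$

Each of the two trimming steps removes mass at most $2\varepsilon$. To see this, let $h$ be $1\vee\cot$ or $1\vee\tan$, according to the step. Suppose that the step removes mass $y>0$ and stops at an angle where $h=h_0$. The retained part has $h\le h_0$ and $h$-integral one, and the removed part has $h\ge h_0$. Therefore

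$$1+h_0y\le\int(h\wedge h_0)\,d\hat\Sigma\le\int(h\wedge h_0)\,d\Sigma+2h_0\varepsilon\le1+2h_0\varepsilon .$$

The second inequality uses the monotonicity of $h$, and the third uses (4.1). Hence $y\le2\varepsilon$, and $\sup_\theta|\check\Sigma(\theta)-\Sigma(\theta)|\le5\varepsilon$.

For $\theta\in J$ and $v\in[0,1]$,

$$\check\Phi(\theta)-\Phi(\theta)=\int\frac{\mathbf 1_{(0,\theta]}-\omega_2}{\omega_1\wedge\omega_2}\,d(\check\Sigma-\Sigma),$$

$$\check A(v)-A(v)=-\int\min\{(1-v)(1\vee\tan),\,v(1\vee\cot)\}\,d(\check\Sigma-\Sigma).$$

On $(0,\eta)$ the first integrand equals $\{\|(1,\tan)\|_p-1\}/\tan$, which lies in $[0,1]$ and is monotone by convexity. On $(\pi/2-\eta,\pi/2)$ it equals $-1$. On $J$ it is Lipschitz apart from one bounded jump. The second integrand lies in $[0,1]$ and is monotone on each side of $\pi/4$. So both integrands have uniformly bounded supremum and variation, and both differences are at most $C\varepsilon$ in absolute value.

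B. For the lower bound, let $c$ be the density of $P[0]$, which equals $\lambda_0$ on $(0,1/2]^2$. Let $H\not\equiv0$ be smooth on $(0,\infty)^2$, homogeneous of degree one and supported in a closed subcone of $\{\lambda_0>0\}$. Let $\phi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. With $s=n^{-1/(1+2\alpha)}$ and a small $\delta>0$, put

$$c_1(u)=c(u)+\delta s^\alpha\,\partial_1\partial_2\{H(u)\phi(u_1/s)\},\qquad\lambda_1=\lambda_0+\delta s^\alpha\,\partial_1\partial_2H .$$

The difference $c_1-c$ integrates to zero along horizontal and vertical lines. It is bounded in absolute value by $C\delta s^\alpha\lambda_0\mathbf 1(u_1\le2s)$. So $c_1$ is a density with uniform marginals.

We have $c_1=\lambda_1$ on $(0,s]^2$ and $|c_1-\lambda_1|\le C\delta s^\alpha\lambda_0$ on $(0,1/2]^2$. Hence $c_1$ defines a member of $\mathcal P(\alpha,K_0)$. Its $\chi^2$ divergence from $P[0]$ is at most $C\delta^2s^{1+2\alpha}=C\delta^2/n$. For small $\delta$, the laws of the two samples are thus within total variation distance $1/2$.

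Since $\partial_1\partial_2H\not\equiv0$, the two spectral measures differ on $J$ by $\delta s^\alpha$ times a fixed nonzero continuous function. Under one of the two laws, any estimator errs by at least half their $L_2(J)$ distance with probability at least $1/4$. Its MISE is then at least a constant times $s^{2\alpha}$. □

PROOF OF THEOREM 5.3. We first show that in both examples, as $s\downarrow0$,

$$D(s)=o(\kappa(s)),\qquad\|\Phi^{(s)}-\Phi\|_J=O(s^\nu),\qquad e_1^{(s)}=e_2^{(s)}\sim\kappa(s).\tag{7.1}$$

The equality of $e_1^{(s)}$ and $e_2^{(s)}$ holds by symmetry. As $p>1$, (6.11) shows that $\psi_\theta$ is Lebesgue integrable, uniformly in $\theta\in J$, and that $\chi_1$ is Lebesgue integrable off $E_1$. On $E_1$,

$$\int\chi_1(x)\,dx_2=\frac1{2x_1}+O(x_1^{-2}).\tag{7.2}$$

A. For the mixture,

$$P([0,u_1]\times[0,u_2])=r\frac{u_1u_2}{u_1+u_2}+(1-r)u_1u_2+r\frac{u_1^2u_2^2}{u_1+u_2}.$$

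Differentiating gives $\lambda(u)=2ru_1u_2/(u_1+u_2)^3$ and $c-\lambda=1-r+O(m(u))$ on the unit square. So $D(s)=O(s)$. On $\{m\le2\}$, the density of $P_s-\Lambda_c$ is $(1-r)s+O(s^2)$ for $|x|\le1/s$, and it is $O(|x|^{-2})$ beyond. Now (6.10) and (7.2) give (7.1).

B. For the Cauchy distribution, with $y_j=\sin\pi u_j$,

$$c(u)=\frac\pi2\,\frac{y_1y_2}{(y_1^2+y_2^2-y_1^2y_2^2)^{3/2}},\qquad\lambda(u)=\frac{u_1u_2}{2(u_1^2+u_2^2)^{3/2}} .$$

On $(0,1/2]^2$ we have $c=\lambda\{1+O(|u|^2)\}$, so that $c-\lambda=O(m(u))$ and $D(s)=O(s^2)$. The region $\{m\le2,|x|\le1/(2s)\}$ thus contributes $O(s^2)$ to the integral of $\psi_\theta$, and $O(s^2\log(1/s))$ to that of $\chi_1$.

Outside this region, (6.11) and the uniform marginals bound the contribution of $\psi_\theta$, and that of $\chi_1$ on $E_2$, by $O(s^p)$. On the rest of $E_1$, the $\Lambda_c$-integral of $\chi_1$ is $O(s^2)$. Since $c$ is invariant under $u_1\mapsto1-u_1$, the $P_s$-integral of $\chi_1$ there equals

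$$\frac1s\int_0^s\int_0^{1/2}\frac{u_2}{1-u_1}\,c(u)\,du_1\,du_2+O(s^2)=\frac s4+O(s^2\log(1/s)).$$

Here we used $\int_0^{1/2}c\,du_1=1/2$ and $\int_0^{1/2}u_1c\,du_1=O(u_2\log(1/u_2))$. This proves (7.1).

C. In both examples $D(s)=O(s^\nu)$ and $s^\nu=o(\kappa(s))$. The upper bounds follow from (7.1), Lemma 6.1 and (6.8).

If $\sqrt k\,\kappa(t)\to\infty$, Lemma 6.1 gives $\hat e_j=\kappa(t)\{1+o_p(1)\}$ and $\|\hat\Phi-\Phi\|_J=o_p(\kappa(t))$. In Lemma 6.2 we then have $\ell_1=o_p(\kappa(t))$ and $\ell_0=-\kappa(t)\{1+o_p(1)\}$. This proves the last assertion of the theorem, and with it the lower bound of order $\kappa(t)^2$.

Along subsequences on which $\sqrt k\,\kappa(t)$ is bounded, (7.1) and Lemma 6.1 verify the conditions of Lemma 6.4. That lemma gives the lower bound of order $k^{-1}$. □

## REFERENCES

de Carvalho, M., Oumow, B., Segers, J. and Warchoł, M. (2013). A Euclidean likelihood estimator for bivariate tail dependence. *Comm. Statist. Theory Methods* **42** 1176–1192.

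Clémençon, S., Jalalzai, H., Lhaut, S., Sabourin, A. and Segers, J. (2023). Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* **29** 2797–2827.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* **64** 25–47.

Drees, H., Segers, J. and Warchoł, M. (2015). Statistics for tail processes of Markov chains. *Extremes* **18** 369–402.

Einmahl, J. H. J., de Haan, L. and Piterbarg, V. I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.* **29** 1401–1423.

Einmahl, J. H. J. and Segers, J. (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.* **37** 2953–2989.

Guillotte, S., Perron, F. and Segers, J. (2011). Non-parametric Bayesian inference on bivariate extremes. *J. Roy. Statist. Soc. Ser. B* **73** 377–406.

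de Haan, L. and Resnick, S. (1977). Limit theory for multivariate sample extremes. *Z. Wahrsch. Verw. Gebiete* **40** 317–337.

Lhaut, S. and Segers, J. (2023). An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. arXiv:2305.16733.

Ramos, A. and Ledford, A. (2009). A new class of models for bivariate joint tails. *J. Roy. Statist. Soc. Ser. B* **71** 219–241.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V. A. and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
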